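# THE TOTAL VARIATION CONVERGENCE OF DISTRIBUTION ESTIMATES

Claude

*Autonomous unpublished manuscript*

Let $X_1,X_2,\dots$ be independent observations from an unknown member $\mu$ of an analytic (for example, Borel) family $\mathcal P$ of probability measures on $\mathbb R^d$. The family need not be dominated. We admit universally measurable estimates and assume that medial limits exist, as they do under the continuum hypothesis or Martin's axiom. It is shown that some estimate converges in total variation at every $\mu\in\mathcal P$ if and only if, for each prior on $\mathcal P$, the predictive distribution converges in mean under that prior. The least attainable limiting error is identified, and a similar criterion is proved for regular rates of convergence no faster than $n^{-1/2}$. For families of densities, Borel estimates suffice and no set-theoretic hypothesis is needed. The same is true of the limiting error for families closed under mixtures or under smooth changes of coordinates, where it is computed explicitly. An example shows that Borel estimates do not suffice in general.

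*AMS subject classifications.* 62G05, 62G20, 62C20, 28A05.

*Key words and phrases.* Total variation, density estimation, undominated families, individual rates, minimax theorem, medial limits.

---

Let $X_1,X_2,\dots$ be independent observations from a probability measure $\mu$ on $\mathbb R^d$, known only to lie in a family $\mathcal P$. An *estimate* is a sequence of probability measures $\mu_n=\mu_n(X_1,\dots,X_n)$. Its error is
$$V(\mu_n,\mu)=\sup_B|\mu_n(B)-\mu(B)|,$$
where $B$ ranges over the Borel sets. We ask for which families there is an estimate with
$$V(\mu_n,\mu)\to0\quad\text{in probability (or w.p. 1) for every }\mu\in\mathcal P.\tag{1}$$

Devroye and Wagner (1979) showed that kernel estimates achieve (1) for the family of all absolutely continuous measures. Barron, Györfi and van der Meulen (1992) obtained (1) whenever the nonatomic part of $\mu$ is dominated by a known measure. This condition is not necessary: if $\mu$ has a density on an unknown line in the plane, two observations locate the line. On the other hand, Devroye and Györfi (1990) showed that (1) is impossible for the family of all probability measures. They did so by drawing $\mu$ at random from a prior which defeats every estimate.

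The main result of this paper says that, under the hypotheses stated below, these two arguments cover every case. Either a dominating measure can be built from the observations, and a density estimate relative to it achieves (1), or a single prior defeats all estimates.

Earlier general results address other questions. Le Cam and Schwartz (1960) gave a topological criterion for the consistent estimation of parameters. Yatracos (1985) treated totally bounded families, which are dominated. Lechner and Ben-David (2024) ruled out characterizations of uniform learnability in total variation by a combinatorial dimension of the usual kind. Larsson, Ruf and Ramdas (2026) characterized testable undominated hypotheses by means of finitely additive measures. For a fixed prior, Berti, Pratelli and Rigo (2013) related convergence of the predictive distributions in total variation to absolute continuity.

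Throughout, $\mathcal P$ is nonempty and *analytic*, that is, a continuous image of $\mathbb N^{\mathbb N}$ in the weak topology. Every nonempty Borel family is analytic. Estimates are required to be *universally measurable* functions of the sample, that is, measurable for the completion of every Borel probability measure. Some of the results use the following hypothesis.

**(M)** There is a linear functional $m$ on bounded real sequences, lying between $\liminf$ and $\limsup$, with the following property. For any uniformly bounded random variables $Y_i$ on a complete probability space, $m(Y_i)$ is a random variable and $E\,m(Y_i)=m(EY_i)$.

Such an $m$ is called a medial limit. Mokobodzki proved (M) from the continuum hypothesis (Meyer (1973)), and Normann (1976) proved it from Martin's axiom. It cannot be proved from the usual axioms alone (Larson (2009)).

Write $s(\mu,\lambda)$ for the mass of the part of $\mu$ which is singular with respect to $\lambda$. Given a prior $\pi$ on $\mathcal P$, draw $\mu$ from $\pi$ and then the sample from $\mu$. Let $E_\pi$ denote expectation in this experiment, and let $p_n=E_\pi(\mu\mid X_1,\dots,X_n)$ be the predictive distribution. Put
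$$r(\pi)=\inf_n E_\pi\,s(\mu,p_n),\qquad \Delta(\mathcal P)=\sup_\pi r(\pi).\tag{2}$$

**THEOREM 1.** *Let $\mathcal P$ be analytic. Every estimate satisfies*
$$\sup_{\mu\in\mathcal P}\ \inf_n E_\mu V(\mu_n,\mu)\ge\Delta(\mathcal P).\tag{3}$$
*If (M) holds, some estimate satisfies*
$$\limsup_n V(\mu_n,\mu)\le\Delta(\mathcal P)\quad\text{w.p. 1 for every }\mu\in\mathcal P,\tag{4}$$
*and the following are equivalent:*

(i) *some estimate achieves (1) in probability;*

(ii) *some estimate achieves (1) w.p. 1;*

(iii) *there are probability measures $\lambda_k(X_1,\dots,X_k)$, universally measurable in the sample, such that $\mu\ll\sum_k2^{-k}\lambda_k$ w.p. 1 for every $\mu\in\mathcal P$;*

(iv) *$E_\pi V(p_n,\mu)\to0$ for every prior $\pi$ on $\mathcal P$.*

*Without (M), conditions (i)–(iii) are still equivalent and imply (iv).*

**REMARK.** In (iv), both the estimate and the null set on which it may fail depend on the prior. For ordinary parameters such null sets cannot be removed. Consider the indicator that the bias of a coin is rational. For each prior it can be estimated consistently almost everywhere (Doob (1949)). It cannot be estimated consistently everywhere, because it is not a pointwise limit of polynomials.

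The same principle governs rates of convergence.

**THEOREM 2.** *Let $\mathcal P$ be analytic, and suppose that $\mathcal P$ is dominated or that (M) holds. Let $a_n>0$ satisfy $a_{\lfloor n/2\rfloor}=O(a_n)$ and $\inf_n\sqrt n\,a_n>0$. Then exactly one of the following is true:*

(a) *some estimate has $V(\mu_n,\mu)=O_P(a_n)$ at every $\mu\in\mathcal P$;*

(b) *there is a prior $\pi$ on $\mathcal P$ such that each estimate fails to have $V(\mu_n,\mu)=O_P(a_n)$ at $\pi$-almost every $\mu$.*

*If $\sqrt n\,a_n\to\infty$, the same holds with $o_P$ in place of $O_P$. When $\mathcal P$ is dominated, the estimate in (a) can be taken to be Borel.*

**REMARK.** The case $o_P(1)$ is the alternative announced above. For densities, $2V$ is the $L_1$ error. Lower bounds at a single density that does not change with $n$ are often proved by drawing the density at random; see, for example, Devroye (1983). Theorem 2 shows, without (M), that for these rates and any analytic class of densities, the method succeeds whenever the rate is unattainable.

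For two kinds of family, $\Delta(\mathcal P)$ can be computed.

**THEOREM 3.** *Let $\mathcal P$ be analytic.*

(a) *If $\int\mu\,\pi(d\mu)\in\mathcal P$ for every prior $\pi$ on $\mathcal P$, then*
$$\Delta(\mathcal P)=\min_\lambda\sup_{\mu\in\mathcal P}s(\mu,\lambda),$$
*the minimum being over probability measures. Thus (1) is possible if and only if $\mathcal P$ is dominated.*

(b) *If $\mathcal P$ is invariant under the $C^\infty$ diffeomorphisms of $\mathbb R^d$, then $\Delta(\mathcal P)$ is the supremum of the masses of the singular continuous parts of its members. Thus (1) is possible if and only if all these parts vanish.*

*In both cases a Borel estimate satisfies (4), and (M) is not needed.*

By (b), the family of Devroye and Wagner, with atoms allowed, is the largest coordinate-free family for which (1) is possible. The last theorem shows why Theorem 1 must admit estimates which are not Borel.

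**THEOREM 4.** *There is a Borel family $\mathcal P$ such that $E_\pi V(p_n,\mu)\le2/(n+1)$ for every prior on $\mathcal P$, while for every Borel estimate there is a $\mu\in\mathcal P$ with $V(\mu_n,\mu)=1$ w.p. 1 for all $n$.*

We prove four lemmas first. The main new step is Lemma 3. Its use of compact subsets of $\mathbb N^{\mathbb N}$ comes from the proof of Choquet's capacitability theorem. The idea of turning statements about all priors into one universally measurable function goes back to Mokobodzki; see Mauldin, Preiss and von Weizsäcker (1983) for the identification of a parameter from one observation. Lemma 1 adapts the passage from almost everywhere convergence to $L_1$ convergence used by Devroye and Wagner. Lemma 4 is a standard minimum distance argument (Yatracos (1985), Devroye and Lugosi (2001)). The trees in Theorem 4 are those of Kechris, Solecki and Todorčević (1999). Blackwell (1980) found a related failure of Borel measurability for limits in probability.

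The problem is invariant under Borel isomorphisms of the sample space. Unless otherwise stated, we therefore replace $\mathbb R^d$ by $S=\{0,1\}^{\mathbb N}$. The space $\mathcal M$ of probability measures on $S$ is compact and metrizable. A *cylinder* is a subset of $S$ determined by finitely many digits. For $j\ge1$ put
$$D_j(\mu,\nu)=\sup_B\{\mu(B)-j\nu(B)\}.$$
The supremum may be restricted to the countably many cylinders, so $D_j$ is convex and lower semicontinuous. If $f$ is the $\nu$-density of the absolutely continuous part of $\mu$, then $D_j(\mu,\nu)=s(\mu,\nu)+\int(f-j)^+d\nu$. Hence
$$V=D_1\ge D_j\downarrow s\qquad\text{as }j\to\infty.\tag{5}$$

A universally measurable function of $X_1,\dots,X_n$ agrees with a Borel function almost everywhere for $\int\mu^n\pi(d\mu)$. All the risks below are therefore universally measurable functions of $\mu$, and Fubini's theorem applies to them.

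**LEMMA 1.** *Let $\lambda_i:S^{n_i}\to\mathcal M$, $i\ge1$, be universally measurable. There is an estimate, Borel if the $\lambda_i$ are, such that for every $\mu\in\mathcal M$,*
$$\limsup_nV(\mu_n,\mu)\le\inf_iE_\mu\,s(\mu,\lambda_i(X_1,\dots,X_{n_i}))\quad\text{w.p. 1}.\tag{6}$$

**PROOF.** Apply each $\lambda_i$ to the successive disjoint blocks of $n_i$ observations, and list all the resulting measures as $\rho_2,\rho_3,\dots$. Let $\rho_1$ be the uniform measure on $S$ and put $\rho=\sum_k2^{-k}\rho_k$. Since $s(\mu,\rho)\le s(\mu,\rho_k)$ for all $k$, the strong law shows that $s(\mu,\rho)$ is w.p. 1 at most the right side of (6).

Let $\rho^{(n)}$ be the sum of those terms $2^{-k}\rho_k$ which use only $X_1,\dots,X_n$. Then $d\rho^{(n)}=h_n\,d\rho$, with $h_n\uparrow1$ $\rho$-almost everywhere. Partition $S$ into cells $A$ according to the first $\lfloor\frac12\log_2n\rfloor$ digits. With $\nu_n$ the empirical measure, define
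$$\mu_n(B)=\sum_A\nu_n(A)\,\rho^{(n)}(A\cap B)/\rho^{(n)}(A).$$
Define $\bar\mu_n$ in the same way, with $\mu$ in place of $\nu_n$. Then $V(\mu_n,\bar\mu_n)$ is the maximum of $|\nu_n(C)-\mu(C)|$ over the at most $2^{\sqrt n}$ unions $C$ of cells. It tends to $0$ w.p. 1 by Hoeffding's inequality and the Borel–Cantelli lemma.

Now fix the sample sequence. Let $f$ be the $\rho$-density of the absolutely continuous part of $\mu$, and let $A_n(x)$ be the cell containing $x$. By the martingale differentiation theorem, the $\rho$-density $g_n$ of $\bar\mu_n$ satisfies
$$g_n(x)\ge h_n(x)\,\mu(A_n(x))/\rho(A_n(x))\to f(x)\quad\rho\text{-almost everywhere}.$$
Dominated convergence gives
$$V(\bar\mu_n,\mu)\le s(\mu,\rho)+\int(f-g_n)^+d\rho\to s(\mu,\rho).\qquad\square$$

**LEMMA 2.** *For every prior $\pi$, every estimate and every $n$,*
$$r(\pi)\le E_\pi V(\mu_n,\mu),\qquad E_\pi V(p_n,\mu)\le2E_\pi V(\mu_n,\mu).\tag{7}$$
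*Moreover, some Borel estimate has $E_\pi V(\mu_n,\mu)\to r(\pi)$.*

**PROOF.** Condition on $X_1,\dots,X_n$. Let $N$ be a $p_n$-null set carrying the $p_n$-singular part of $\mu_n$. Since $p_n$ is the posterior mean, $\mu(N)=0$ for almost every $\mu$ under the posterior. For such a $\mu$, let $N'$ be a $p_n$-null set carrying its $p_n$-singular part. Then
$$\mu_n(N'\setminus N)=0,\qquad \mu(N'\setminus N)=s(\mu,p_n).$$
This proves the first inequality.

By convexity, $V(p_n,\mu_n)$ is at most the posterior mean of $V(\mu,\mu_n)$. The triangle inequality gives the second inequality. For the last assertion, apply Lemma 1 with $\lambda_i=p_i$ and integrate (6) with respect to $\pi$. $\square$

A *rule* is a randomized estimate, that is, a sequence $\delta=(\delta_n)_{n\ge0}$ of universally measurable maps from $S^n$ to the probability measures on $\mathcal M$. Let $\ell_{jn}:\mathcal M\times\mathcal M\to[0,1]$, for $j\ge1$ and $n\ge0$, be lower semicontinuous losses. Put
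$$L_j(\mu,\delta)=\sup_{n\ge0}\iint\ell_{jn}(\mu,\nu)\,\delta_n(x,d\nu)\,\mu^n(dx).$$

**LEMMA 3.** *Let $\mathcal P$ be analytic and $\epsilon>0$. Suppose that for each prior $\pi$ on $\mathcal P$ there are $j$ and $\delta$ with $\int L_j(\mu,\delta)\,\pi(d\mu)<\epsilon$. If (M) holds, there is a countable set $\mathcal D$ of rules such that every $\mu\in\mathcal P$ satisfies*
$$L_j(\mu,\delta)\le\epsilon\quad\text{for some }j\text{ and some }\delta\in\mathcal D.\tag{8}$$
*If $\mathcal P$ is dominated, or if $\ell_{jn}=0$ for all $n\ge1$, then (M) is not needed and the rules in $\mathcal D$ can be taken to be Borel.*

**PROOF.** Choose continuous functions $0\le\ell_{jn}^k\uparrow\ell_{jn}$ as $k\to\infty$, and put
$$L_j^k(\mu,\delta)=\max_{n\le k}\iint\ell^k_{jn}(\mu,\nu)\,\delta_n(x,d\nu)\,\mu^n(dx).$$
Then $L_j^k$ is convex in $\delta$, and $L_j^k\uparrow L_j$.

Write $\mathcal P=\{\mu_\theta:\theta\in\mathbb N^{\mathbb N}\}$ with $\theta\mapsto\mu_\theta$ continuous. Call a set of parameters *covered* if one countable $\mathcal D$ gives (8) for all the corresponding $\mu_\theta$. A countable union of covered sets is covered.

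For a finite or infinite sequence $b=(b_1,b_2,\dots)$ of positive integers, let $\Theta(b)$ consist of the $\theta$ with $\theta_j\le b_j$ for every index $j$ of $b$. Call a finite sequence $b$ of length $l$ *settled* in either of two cases:

- $\Theta(b)$ is covered;
- there are weights $\alpha_1,\dots,\alpha_l\ge0$ with sum $1$ and rules $\delta^1,\dots,\delta^l$ such that
$$\sum_{j=1}^l\alpha_jL_j^{b_j}(\mu_\theta,\delta^j)\le\epsilon\tag{9}$$
for all $\theta\in\Theta(b)$ outside a covered set.

In the two situations where (M) is not assumed, all rules in these definitions are required to be Borel. The empty sequence can be settled only in the first way, so it is enough to show that it is settled.

*First, every infinite sequence $b$ has a settled initial segment.* Call a rule *finite* if each $\delta_n$ depends on only finitely many digits of the observations. For a finite rule, $L_j^k(\mu,\delta)$ is continuous in $\mu$.

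Let $\tau$ be a probability measure on the compact set $\Theta(b)$, and let $\pi$ be its image on $\mathcal P$. Take $j$ and $\delta$ from the hypothesis. Let $\delta_n^{(q)}$ be the conditional expectation of $\delta_n$, under $Q_n=\int\mu^n\pi(d\mu)$, given the first $q$ digits of each observation.

By martingale convergence, applied to a countable dense subset of $C(\mathcal M)$, we have $\delta_n^{(q)}\to\delta_n$ weakly, $Q_n$-almost everywhere. For $\pi$-almost every $\mu$, this convergence holds $\mu^n$-almost everywhere for all $n$. By bounded convergence,
$$\int L_j^{b_j}(\mu_\theta,\delta^{(q)})\,\tau(d\theta)<\epsilon\quad\text{for large }q.\tag{10}$$

Consider the continuous functions $\theta\mapsto L_j^{b_j}(\mu_\theta,\delta)$, where $j\ge1$ and $\delta$ is finite. Some convex combination of them is less than $\epsilon$ throughout $\Theta(b)$. If not, the Hahn–Banach theorem separates their convex hull from the open convex set $\{g\in C(\Theta(b)):\max g<\epsilon\}$. The separating functional is positive. After normalization it is a probability measure $\tau$ which gives each of these functions an integral of at least $\epsilon$. This contradicts (10).

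By convexity in $\delta$, terms with the same $j$ may be merged. We thus obtain (9), with strict inequality, on an open set $O\supset\Theta(b)$. For large $l$ we have $\Theta(b_1,\dots,b_l)\subset O$, since otherwise a diagonal argument gives points outside $O$ converging to a point of $\Theta(b)$. Adding zero weights shows that $(b_1,\dots,b_l)$ is settled.

*Second, if $b=(b_1,\dots,b_l)$ and $(b,k)$ is settled for every $k$, then $b$ is settled.* We may suppose that $\Theta(b)$ is not covered. The sets $\Theta(b,k)$ increase to $\Theta(b)$, so they are not covered for large $k$. Each large $k$ therefore supplies $l+1$ weights and rules.

Choose $k_i\to\infty$ along which the weights converge, say to $\alpha_1,\dots,\alpha_{l+1}$. Denote the corresponding rules by $\delta^{1,i},\dots,\delta^{l+1,i}$, and let $C$ be the union of the exceptional covered sets. Fix $k$ and $\theta\in\Theta(b)\setminus C$. Eventually $k_i\ge\max(k,\theta_{l+1})$, and hence
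$$\limsup_i\Big\{\sum_{j=1}^l\alpha_jL_j^{b_j}(\mu_\theta,\delta^{j,i})+\alpha_{l+1}L_{l+1}^k(\mu_\theta,\delta^{l+1,i})\Big\}\le\epsilon.\tag{11}$$
We now find rules $\delta^j$, not depending on $k$ or $\theta$, for which the expression in braces is at most $\epsilon$.

Under (M), define them through the Riesz representation theorem by
$$\int g(\nu)\,\delta_n^j(x,d\nu)=m\Big(\int g(\nu)\,\delta_n^{j,i}(x,d\nu)\Big),\qquad g\in C(\mathcal M),$$
the medial limit being taken in $i$. These rules are universally measurable. Since $m$ is positive and commutes with integration,
$$L_j^k(\mu,\delta^j)\le m\big(L_j^k(\mu,\delta^{j,i})\big)$$
for all $j\le l+1$, $k$ and $\mu$. The claim follows from (11) and the linearity of $m$.

Suppose instead that $\mathcal P$ is dominated by a probability measure $\lambda$. Let $g_1,g_2,\dots$ be dense in the unit ball of $C(\mathcal M)$. The arrays
$$\Big(2^{-n-q}\int g_q(\nu)\,\delta_n^{j,i}(\cdot,d\nu)\Big)_{j,n,q}$$
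form a bounded sequence in a Hilbert sum of spaces $L_2(\lambda^n)$. By weak compactness and Mazur's lemma, there are convex combinations of the terms with index at least $i$ which converge in norm as $i\to\infty$. Along a subsequence, all coordinates converge almost everywhere. The corresponding combinations of rules then converge weakly, $\lambda^n$-almost everywhere for each $n$, to Borel rules $\delta^j$. Convexity preserves (11), and bounded convergence proves the claim.

If $\ell_{jn}=0$ for all $n\ge1$, only the measures $\delta_0^{j,i}$ matter, and a weakly convergent subsequence suffices.

In each case we let $k\to\infty$ and obtain
$$\sum_{j=1}^l\alpha_jL_j^{b_j}(\mu_\theta,\delta^j)+\alpha_{l+1}L_{l+1}(\mu_\theta,\delta^{l+1})\le\epsilon,\qquad\theta\in\Theta(b)\setminus C.\tag{12}$$
The set $C'=\{\theta:L_{l+1}(\mu_\theta,\delta^{l+1})\le\epsilon\}$ is covered. If $\alpha_{l+1}=1$, then (12) gives $\Theta(b)\subset C\cup C'$, contrary to our supposition. Thus $\alpha_{l+1}<1$. Outside $C\cup C'$, the sum over $j\le l$ in (12) is at most $(1-\alpha_{l+1})\epsilon$. Division by $1-\alpha_{l+1}$ gives (9), so $b$ is settled.

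If the empty sequence were not settled, the second assertion would produce an infinite sequence with no settled initial segment. This contradicts the first assertion. $\square$

**LEMMA 4.** *Given estimates $\mu_n^1,\mu_n^2,\dots$, there is an estimate, Borel if they are, such that for every $\mu$ and every $i$,*
$$V(\mu_n,\mu)\le3V(\mu^i_{\lfloor n/2\rfloor},\mu)+O_P(n^{-1/2}).$$

**PROOF.** For $n\ge2$ and $i\le n$, put $\nu^i=\mu^i_{\lfloor n/2\rfloor}$ and $t_i=i/\sqrt n$. Let $\nu$ be the empirical measure of the remaining observations. Let $A_{ik}=A_{ki}$ be the first cylinder on which $\nu^i$ and $\nu^k$ differ by at least $V(\nu^i,\nu^k)-1/n$. Let $I$ be the least index minimizing
$$T_i=t_i+\max_{k\le n}\{|\nu^i(A_{ik})-\nu(A_{ik})|-t_k\},$$
and take $\mu_n=\nu^I$. Put
$$Z=\max_{i,k\le n}\{|\nu(A_{ik})-\mu(A_{ik})|-t_i-t_k\}^+.$$
Conditioning on the first $\lfloor n/2\rfloor$ observations and using Hoeffding's inequality, we get
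$$P(\sqrt n\,Z>u)\le2\sum_{i,k}e^{-(i+k+u)^2}.$$
Hence $Z=O_P(n^{-1/2})$.

Fix $i\le n$ and write $v=V(\nu^i,\mu)$. Then $T_I\le T_i\le v+Z+2t_i$. Passing from $\nu^I$ to $\nu$, to $\mu$ and to $\nu^i$ on the set $A_{Ii}$ gives
$$V(\nu^I,\nu^i)-1/n\le(T_I+t_i-t_I)+(Z+t_i+t_I)+v\le2v+2Z+4t_i.$$
The triangle inequality completes the proof. $\square$

**PROOF OF THEOREM 1.** Let $c$ be the left side of (3). By (5) and Lemma 1 with $\lambda_i=\mu_i$, there is an estimate whose limiting error is at most $c$ w.p. 1 throughout $\mathcal P$. Fatou's lemma and (7) give $r(\pi)\le c$ for every prior. This proves (3).

Now assume (M), and let $\epsilon>\Delta(\mathcal P)$. Put $\ell_{jn}=V$ for $n=j$, and $\ell_{jn}=0$ otherwise. The hypothesis of Lemma 3 holds by the last assertion of Lemma 2. For $\delta\in\mathcal D$ and $j\ge1$, form the mean $\lambda(x)=\int\nu\,\delta_j(x,d\nu)$. By (8) and convexity, every $\mu\in\mathcal P$ satisfies
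$$E_\mu\,s(\mu,\lambda)\le E_\mu V(\mu,\lambda)\le\epsilon$$
for one of these countably many maps $\lambda$. Collect the maps for a sequence $\epsilon\downarrow\Delta(\mathcal P)$ and apply Lemma 1. This proves (4).

By Lemma 2, condition (iv) is equivalent to $\Delta(\mathcal P)=0$. Thus (i) implies (iv) by (3), and under (M), (iv) implies (ii) by (4). Clearly (ii) implies (i).

If (i) holds, take $\lambda_k=\mu_k$. Then
$$E_\mu\,s\Big(\mu,\sum_k2^{-k}\lambda_k\Big)\le\inf_kE_\mu V(\mu_k,\mu)=0,$$
which is (iii). If (iii) holds, the singular mass of $\mu$ relative to the partial sums of $\sum2^{-k}\lambda_k$ decreases to $0$ w.p. 1. Lemma 1, applied to the normalized partial sums, gives (ii). $\square$

**PROOF OF THEOREM 2.** Put $\ell_{j0}=0$. For $n\ge1$ put
$$\ell_{jn}=\min\{1,V/(ja_n)\}\qquad\text{or}\qquad\ell_{jn}=\min\{1,V/a_n\}\,1_{\{n\ge j\}},$$
in the $O_P$ and $o_P$ cases respectively. Each $\ell_{jn}$ is a lower semicontinuous pseudometric. Say that an estimate *works* at $\mu$ if it has the required rate there. This happens exactly when its risks $L_j$ at $\mu$ decrease to $0$.

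We shall use the following consequence of Lemma 4.

(13) Given countably many estimates $\mu^i$, a single estimate works at every $\mu$ for which $\inf_{i,j}L_j(\mu,\mu^i)=0$.

To see this, let $\mu_n$ be the estimate of Lemma 4, choose $c\ge1$ with $a_{\lfloor n/2\rfloor}\le ca_n$, and suppose that $L_j(\mu,\mu^i)\le\epsilon$. In the $O_P$ case, $P\{V(\mu_n^i,\mu)\ge ja_n\}\le\epsilon$ for all $n$, so
$$\limsup_nP\{V(\mu_n,\mu)>Ka_n\}\le2\epsilon\quad\text{for large }K.$$
In the $o_P$ case,
$$\limsup_nE_\mu\min\{1,V(\mu_n,\mu)/a_n\}\le3c\epsilon.$$
Since $\epsilon$ is arbitrary, (13) follows.

Alternatives (a) and (b) exclude each other. Suppose that (b) fails, and let $\pi$ be a prior. By (13), some estimate maximizes the $\pi$-measure of the set where it works. This measure is $1$. Otherwise, again by (13), conditioning $\pi$ on the complement of that set would give a prior as in (b). By bounded convergence, the hypothesis of Lemma 3 holds for every $\epsilon>0$.

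It remains to remove the randomization from the rules which Lemma 3 supplies. For a probability measure $\gamma$ on $\mathcal M$, let $\phi_{jn}(\gamma)$ minimize
$$\nu'\mapsto\int\ell_{jn}(\nu',\nu)\,\gamma(d\nu).$$
This integral is jointly lower semicontinuous in $(\gamma,\nu')$ and $\mathcal M$ is compact, so $\phi_{jn}$ can be chosen Borel (Bertsekas and Shreve (1978), Proposition 7.33). The triangle inequality gives
$$\ell_{jn}(\mu,\phi_{jn}(\gamma))\le2\int\ell_{jn}(\mu,\nu)\,\gamma(d\nu).$$
The estimate $(\phi_{jn}(\delta_n))_n$ therefore has risk $L_j$ at most $2L_j(\mu,\delta)$. Collect these estimates over all $j$, all $\epsilon=1,\frac12,\frac13,\dots$, and all $\delta$ in the corresponding sets $\mathcal D$. Then (13) gives (a). In the dominated case all the maps in this construction are Borel. $\square$

**PROOF OF THEOREM 3.** (a) Write $\bar\pi=\int\mu\,\pi(d\mu)$ and
$$u=\sup_\pi\int s(\mu,\bar\pi)\,\pi(d\mu).$$
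Take $\ell_{j0}=D_j$, and $\ell_{jn}=0$ for $n\ge1$. By (5), Lemma 3 applies, without (M), for every $\epsilon>u$. Collect the means of the measures $\delta_0$, $\delta\in\mathcal D$, for a sequence $\epsilon\downarrow u$, and mix them with positive weights. By the convexity of $D_j$ and (5), the mixture $\lambda^*$ satisfies $\sup_{\mathcal P}s(\mu,\lambda^*)\le u$.

For any fixed $\lambda$, Lemma 1 gives a Borel estimate with limiting error at most $s(\mu,\lambda)$. By (3), $\Delta(\mathcal P)\le\sup_{\mathcal P}s(\mu,\lambda)$. All the assertions will therefore follow from $\Delta(\mathcal P)\ge u$. We prove this by a random construction in the manner of Devroye and Györfi.

Fix a prior $\pi$, and put $\lambda=\bar\pi$ and $\sigma=\int s(\mu,\lambda)\,\pi(d\mu)$. Represent $\pi$ as the law of $\mu_t$, where $t$ is uniform on $S$ and $t\mapsto\mu_t\in\mathcal P$ is Borel. By (5), for each $l\ge1$ there are cylinders $B_l(t)$, measurable in $t$, such that
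$$\int\{\mu_t(B_l(t))-4^l\lambda(B_l(t))\}\,dt>\sigma-1/l.\tag{14}$$
After a change on a set of small measure, we may assume that $B_l(t)$ depends only on the first $N_l$ digits of $t$, where $0=N_0<N_1<\cdots$. Note that (14) implies $\int\lambda(B_l(t))\,dt\le2\cdot4^{-l}$.

To each binary word $w$ of length $l\ge1$, attach an independent uniform string $\xi_w$ of $N_l-N_{l-1}$ digits. For $z\in S$, let $t(z)$ be the concatenation of $\xi_{z_1},\xi_{z_1z_2},\dots$, and put
$$\mu^\xi=\int\mu_{t(z)}\,dz.$$
This mixture belongs to $\mathcal P$. Let $\pi'$ be its law.

For distinct $z^1,\dots,z^{n+1}$, the blocks of $t(z^1),\dots,t(z^{n+1})$ are, from some point on, independent, uniform, and independent of the earlier blocks. The joint law of these sequences is therefore absolutely continuous with respect to the uniform law on $S^{n+1}$. It follows that, under $\pi'$, the law of $X_1,\dots,X_{n+1}$ is absolutely continuous with respect to $\lambda^{n+1}$. Hence $p_n\ll\lambda$ w.p. 1, and
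$$r(\pi')\ge E\,s(\mu^\xi,\lambda).$$

The set $C_l=\bigcup_zB_l(t(z))$ is a union indexed by the $2^l$ words of length $l$, and each $t(z)$ is uniform. Thus
$$E\lambda(C_l)\le2^{1-l},\qquad E\mu^\xi(C_l)\ge\sigma-1/l.$$
Letting $l\to\infty$ gives $ED_j(\mu^\xi,\lambda)\ge\sigma$ for every $j$. By (5), $r(\pi')\ge\sigma$. Therefore $\Delta(\mathcal P)\ge u$.

(b) We work in $\mathbb R^d$. Let $\lambda_k$ be the average of the standard normal law and the empirical measure of $X_1,\dots,X_k$. Then $s(\mu,\lambda_k)$ decreases w.p. 1 to the singular continuous mass of $\mu$. Lemma 1 and (3) give the Borel estimate and the upper bound on $\Delta(\mathcal P)$.

For the lower bound, list the open balls with rational center and radius. Let $g_i\ge0$ be smooth and positive exactly on the $i$th ball. Scale $g_i$ so that $\|\nabla g_i\|$ and all its derivatives of orders $0,\dots,i$ are bounded by $2^{-i-1}$. With $\xi_1,\xi_2,\dots$ independent and uniform on the unit ball, put
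$$\phi(x)=x+\sum_i\xi_ig_i(x).$$
The sum is smooth and has Lipschitz constant at most $\frac12$, so $\phi$ is a diffeomorphism.

Fix $\mu^0\in\mathcal P$, and take as prior the law of the image $\mu$ of $\mu^0$ under $\phi$. Then $X_k=\phi(Z_k)$, where the $Z_k$ are independent with law $\mu^0$ and independent of $\phi$.

If $Z_{n+1}\notin\{Z_1,\dots,Z_n\}$, let $i$ be the first index whose ball contains $Z_{n+1}$ and none of the other points. Condition on the $Z_k$ and on all the $\xi$'s except $\xi_i$. Then $X_1,\dots,X_n$ are fixed and $X_{n+1}$ has a density. Consequently $p_n$ consists of an absolutely continuous part and atoms at $X_1,\dots,X_n$. So $s(\mu,p_n)$ is at least the singular continuous mass of $\mu$, which equals that of $\mu^0$. $\square$

**PROOF OF THEOREM 4.** Choose binary words $w_j$ of length $j-1$, $j\ge1$, such that every binary word is a prefix of some $w_j$. On $\{0,1\}^l$, join $w_j0z$ to $w_j1z$ by an edge of *type* $j$, for each $j\le l$ and each word $z$ of length $l-j$. The resulting graph $T_l$ consists of two copies of $T_{l-1}$ joined by one edge, so it is a tree.

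For $\theta,u\in S$, delete the edges of all types $j$ with $u_j=1$. Let $C_l(\theta,u)$ be the component containing the word $\theta|l$ formed by the first $l$ digits of $\theta$. The sequence $c(\theta,u)=(C_l(\theta,u))_{l\ge1}$ lies in a product $Y$ of finite sets.

Let $\mu_\theta$ be the law of $(U,c(\theta,U))$, with $U$ uniform on $S$. The map $\theta\mapsto\mu_\theta$ is continuous, so $\mathcal P=\{\mu_\theta\}$ is a compact family on $S\times Y$. A Borel isomorphism carries it to a Borel family on $\mathbb R^d$.

We first bound the Bayes risk. Let $V^l$ be the variation distance over events determined by $u_1,\dots,u_l$ and $C_1,\dots,C_l$. Then $V^l\uparrow V$. If two vertices of $T_l$ lie in the same component, so do their prefixes at every lower level. Hence $V^l(\mu_\theta,\mu_{\theta'})$ is at most the probability that $U$ separates $\theta|l$ from $\theta'|l$.

Root $T_l$ at any vertex, and call the vertex of a component nearest the root its *top*. The tops of the $n$ observed components all lie on the path from $\theta|l$ to the root. Let $\theta'|l$ be the one farthest from the root, and extend it by zeros to $\theta'$. A fresh $U$ separates $\theta|l$ from $\theta'|l$ only if the top of $C_l(\theta,U)$ is strictly farther from the root than the other $n$ tops. By symmetry, this has probability at most $1/(n+1)$.

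The proof of the second inequality in (7) applies equally to $V^l$. It gives $E_\pi V^l(p_n,\mu)\le2/(n+1)$ for every prior. Letting $l\to\infty$ proves the first assertion.

Now fix $n$ and a Borel estimate. For a probability measure $\nu$ on $S\times Y$, let $\kappa(\nu,u;\cdot)$ be the conditional law of the second coordinate given $u$. It can be chosen jointly Borel in $(\nu,u)$: take the weak limit of the conditional laws given $u|l$ where it exists, and a fixed law elsewhere. For $\omega=(u^1,\dots,u^n,u)\in S^{n+1}$, put
$$x_\theta=\big(u^i,c(\theta,u^i)\big)_{i\le n},\qquad h_\theta(\omega)=\kappa\big(\mu_n(x_\theta),u;\{c(\theta,u)\}\big).$$
If $h_\theta=0$ almost everywhere, then $V(\mu_n,\mu_\theta)=1$ w.p. 1. Indeed, for almost every sample, the set $\{(u,c(\theta,u)):h_\theta(\omega)=0\}$ has $\mu_\theta$-measure $1$ and $\mu_n$-measure $0$.

The map $\theta\mapsto h_\theta$ into the separable space $L_1(S^{n+1})$ is Borel. Its restriction to some comeager set $G$ is therefore continuous (Kechris (1995), Theorem 8.38). Shrinking $G$, we may assume that it is invariant under changes of finitely many digits, and that each of its members has infinitely many of the $w_j$ as prefixes.

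Let $\theta\in G$. For each such $j$, let $\theta^j$ be $\theta$ with its $j$th digit changed. Then $\theta^j\to\theta$ within $G$, so $h_{\theta^j}\to h_\theta$ almost everywhere along an infinite set $J$ of these indices. The events
$$\{u_j^1=\cdots=u_j^n=0,\ u_j=1\},\qquad j\in J,$$
are independent and have probability $2^{-n-1}$. Almost every $\omega$ therefore lies in infinitely many of them, say those with $j\in J(\omega)$.

For $j\in J(\omega)$, none of $u^1,\dots,u^n$ deletes the edges of type $j$, so $x_{\theta^j}=x_\theta$. The points $c(\theta^j,u)$, $j\in J(\omega)$, are distinct, because for $j<k$,
$$C_j(\theta^j,u)\ne C_j(\theta,u)=C_j(\theta^k,u).$$
The numbers $h_{\theta^j}(\omega)$, $j\in J(\omega)$, are thus the masses of distinct points under one probability measure, and they tend to $0$. Hence $h_\theta=0$ almost everywhere. By Baire's theorem, some $\theta$ belongs to the sets $G$ for all $n$. $\square$

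**REMARK.** The last argument uses only the Baire measurability of $\theta\mapsto h_\theta$. For a universally measurable estimate, this map is universally measurable. A consistent estimate for the family of Theorem 4 therefore yields a universally measurable set without the property of Baire. We do not know whether (M) can be removed from Theorem 1 for general analytic families. Any proof that it can would have to produce such a set from the usual axioms alone.
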